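# The Capacity-Distortion-Exponent Tradeoff of Joint Sensing and Communication over Finite Memoryless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter sends a message over a memoryless channel whose i.i.d. states are known to the receiver, and estimates these states from generalized feedback. Kobayashi, Caire and Kramer found the largest rate $C(D)$ compatible with expected distortion $D$. We require instead that the probability of exceeding the distortion level decay with a prescribed exponent $E>0$. For all finite alphabets and every $E>0$, we determine the largest rate and prove a strong converse, both for encoders that adapt to the feedback and for encoders that do not. Above the minimum distortion, both rates tend to $C(D)$ as $E\to0$. For $E>0$, adaptation can strictly increase the rate, and the optimal input distribution may have to vary over the block. In a binary example, adaptation raises the rate from zero to the unconstrained capacity.

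## I. Introduction

A device that uses one waveform for data and for sensing must act on the estimate it forms in each block. A bound on the expected distortion says little about how often this estimate is poor. In safety-critical applications, the relevant quantity is the probability of a *sensing outage*, that is, of a block whose distortion exceeds the tolerated level. Outages may have to be much rarer than decoding errors, since a lost packet can be sent again.

The capacity-distortion tradeoff of a memoryless channel with i.i.d. states was characterized in [1, Theorem 1], and the model was extended to broadcast channels in [2]. The tradeoff is achieved with one input distribution, an encoder that ignores the feedback, and a fixed letter-by-letter estimator. Finite-blocklength bounds under expected distortion appear in [5]. Strong converses under a *constant* outage probability were proved in [3] for bistatic sensing and in [4] for sensing at the transmitter. The work closest to ours is that of Sturma and Wigger [4]. For perfect or degraded output feedback, they show that adaptive encoding gains nothing when the permitted error and outage probabilities sum to less than one.

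Sensing exponents have been studied for a state that is fixed over the block [6], [7]. There, adaptation can help because the state can be learned [7], which is impossible for future i.i.d. states. Excess-distortion exponents for noisy sources, without a controlled input, were studied in [8], [9].

We solve the model of [1] for every positive outage exponent. Alphabets are finite, the feedback channel is arbitrary, and no exponent is prescribed for the decoding error. Our contributions are the following.

1. We characterize the capacity-distortion-exponent tradeoff with and without adaptation, with a strong converse. Above the minimum distortion, the formula of [1] is its limit as $E\to0$.
2. We give a sufficient condition, in terms of the quantities of [1], for adaptation to help at all small exponents. For a class of channels that includes erasure-type feedback, we solve the optimization explicitly.
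3. We show by examples that each of the three features of the scheme in [1] can be strictly suboptimal when $E>0$.

The main step is a lower bound on the outage probability that holds after any history and for any adaptive continuation. It uses a change of measure steered by Zinkevich's online gradient method [10], in the spirit of the link between approachability and no-regret learning [11]. Our encoder changes its behavior when the feedback is atypical. A related idea is used for a different purpose in timid/bold coding [12].

Section II gives the model, Section III proves the characterization, Section IV evaluates it, and Section V contains the examples.

## II. System Model

The input $X$, state $S$, output $Y$, feedback $Z$ and estimate $\hat S$ take values in finite sets. The states are i.i.d. with law $P_S$, and the channel $P_{YZ|XS}$ is memoryless. Logarithms are natural. A code of rate $R\ge0$ and length $n$ has

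1. a message $W$, uniform on $[1:M]$ with $M=\lceil e^{nR}\rceil$ and independent of the states;
2. an encoder $x_i=\phi_i(w,z^{i-1})$;
3. a decoder that computes $\hat W$ from $(Y^n,S^n)$;
4. an estimator that computes $\hat S^n$ from $(X^n,Z^n)$.

The code is *open-loop* if $x_i$ depends only on $w$. The distortion function $d$ takes values in $[0,d_{\max}]$ with $d_{\max}>0$, and $d_n=\frac1n\sum_i d(S_i,\hat S_i)$.

Write $V=(Y,S)$. For $X\sim P$ independent of $S$, let $I(P)=I(X;Y|S)=I(X;V)$. This function is concave and continuous. Let $T=P_{Z|X}$. Pairs $(x,z)$ always range over $\mathcal A=\{(x,z):T(z|x)>0\}$. Define
$$r(x,z)=\min_{\hat s}\mathbb E[d(S,\hat s)\mid x,z],\qquad c(x)=\sum_zT(z|x)r(x,z),\qquad D_{\min}=\min_xc(x).$$
With $\langle P,c\rangle=\sum_xP(x)c(x)$, the tradeoff of [1] is
$$C(D)=\max\{I(P):\langle P,c\rangle\le D\}.\tag{1}$$
It is nondecreasing, concave and continuous on $[D_{\min},\infty)$.

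**Definition 1.** Fix $D\ge0$, $E>0$ and $\epsilon\in[0,1)$. A rate $R$ is achievable if there are codes of rate $R$ with $\limsup_n\Pr(\hat W\ne W)\le\epsilon$ and
$$\limsup_{n\to\infty}\frac1n\log\Pr(d_n>D+\delta)\le-E\quad\text{for every }\delta>0.\tag{2}$$
The supremum of the achievable rates is $C(D,E)$. For open-loop codes it is $C_{\rm o}(D,E)$.

Neither quantity will depend on $\epsilon$. Condition (2) implies the constraint $\limsup_n\mathbb E[d_n]\le D$ of [1]. By monotonicity in $D$, putting $\delta=0$ in (2) changes the tradeoffs for at most countably many $D$.

## III. Capacity-Distortion-Exponent Tradeoff

For $\lambda\ge0$, let
$$g_\lambda(x,z)=\min_{\hat s}\log\mathbb E\big[e^{\lambda d(S,\hat s)}\mid x,z\big].\tag{3}$$
Let $\mathcal G\subset\mathbb R\times\mathbb R^{\mathcal A}$ be the convex hull of the curve $\{(\lambda,g_\lambda):\lambda\ge0\}$. For $\theta=(\lambda,g)\in\mathcal G$, put
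$$a_\theta(x)=\sum_zT(z|x)g(x,z),\qquad b_\theta(x)=\log\sum_zT(z|x)e^{g(x,z)},\qquad b^*_\theta=\min_xb_\theta(x).$$
Jensen's inequality gives
$$\lambda r\le g\le\lambda d_{\max},\qquad \lambda c\le a_\theta\le b_\theta\le\lambda d_{\max}.\tag{4}$$
For $m:\mathcal X\to[0,\infty)$ of total mass $|m|\le1$, and for a pmf $P$, define
$$\Delta_E(m)=\inf_{\theta\in\mathcal G,\ \lambda>0}\frac{E+\langle m,a_\theta\rangle+(1-|m|)\,b^*_\theta}{\lambda},\tag{5}$$
$$\Delta^{\rm o}_E(P)=\inf_{\theta\in\mathcal G,\ \lambda>0}\frac{E+\langle P,b_\theta\rangle}{\lambda}.\tag{6}$$
Set $D_{\min}(E)=\Delta_E(0)=\min_P\Delta_E^{\rm o}(P)$.

To interpret (5), suppose that the inputs sent so far have composition $nm$ and that the feedback has been typical. Then $\Delta_E(m)$ is the lowest level that can still be met with exponent $E$ by devoting the rest of the block to sensing.

A *schedule* is a measurable family $(P_t)_{t\in[0,1]}$ of input pmfs. Its *path* is $m(\tau)=\int_0^\tau P_t\,dt$.

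**Theorem 1.** Let the alphabets be finite, $E>0$ and $\epsilon\in[0,1)$. If $D<D_{\min}(E)$, no rate is achievable. If $D\ge D_{\min}(E)$, then
$$C(D,E)=\max\Big\{\int_0^1I(P_t)\,dt:\ \Delta_E(m(\tau))\le D\ \text{ for all }\tau\in[0,1]\Big\},\tag{7}$$
where the maximum is over schedules, and
$$C_{\rm o}(D,E)=\max\{I(P):\Delta^{\rm o}_E(P)\le D\}.\tag{8}$$

The proof uses three lemmas. Let $\Gamma(D)$ be the right side of (7), read for now as a supremum. Let $\Gamma_K(D)$ be the maximum of $\frac1K\sum_{j=1}^KI(P_j)$ subject to $\Delta_E(\frac1K\sum_{l\le j}P_l)\le D$ for $j=0,\dots,K$.

**Lemma 1.**

a) The functions $\Delta_E$ and $\Delta_E^{\rm o}$ are $d_{\max}$-Lipschitz in the $\ell_1$ norm. For $0<F\le E$, we have $\Delta_F\ge\frac FE\Delta_E$ and $\Delta^{\rm o}_F\ge\frac FE\Delta^{\rm o}_E$. Also, $\Delta_E(\tau P)\le\Delta_E^{\rm o}(P)$ for $\tau\in[0,1]$.

b) For $D\ge D_{\min}(E)$, the supremum $\Gamma(D)$ is attained, $\Gamma$ is right-continuous at $D$, and
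$$\Gamma(D)\le\Gamma_K(D)\le\Gamma(D+d_{\max}/K).\tag{9}$$

*Proof.* By (4), each claim in a) holds for the ratios in (5) and (6) at every fixed $\theta$. It therefore holds for the infima.

By a), the constant schedule at a minimizer of $\Delta_E^{\rm o}$ is feasible. Averaging a schedule over $K$ equal intervals and using concavity of $I$ gives the first inequality in (9). The second follows from the Lipschitz property, applied to piecewise constant schedules.

Take $\eta_k\downarrow0$ and schedules feasible for $D+\eta_k$ whose values tend to $\lim_{\eta\downarrow0}\Gamma(D+\eta)$. Their paths are 1-Lipschitz, so a subsequence converges uniformly to some $m$. The coordinates of $m$ are nondecreasing and $|m(\tau)|=\tau$. Hence $m$ is the path of a schedule $(P_t)$, which is feasible for $D$ by a). By concavity and continuity of $I$, for every $J$,
$$\lim_{\eta\downarrow0}\Gamma(D+\eta)\le\frac1J\sum_{j=1}^JI\Big(J\big[m(\tfrac jJ)-m(\tfrac{j-1}J)\big]\Big).$$
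As $J\to\infty$, the difference quotients converge to $P_t$ almost everywhere. The right side thus tends to $\int I(P_t)dt\le\Gamma(D)$. This proves attainment and right-continuity. ∎

For a level $D'\ge0$ and a history $(w,z^k)$, which determines $x^k$, define the *score*
$$\sigma_k(\theta)=n\lambda D'-\sum_{i=1}^kg(x_i,z_i).$$
It is linear in $\theta$. Let $\mathcal G_L$ be the convex hull of $\{(\lambda,g_\lambda):0\le\lambda\le L\}$. This set is compact and contains $0$. We only consider histories of positive probability.

**Lemma 2.**

a) For each $D'$ there is an estimator such that $\Pr(d_n>D'\mid w,z^n)\le e^{-\sigma_n(\theta)}$ for all histories and all $\theta\in\mathcal G$.

b) Let $L,\delta>0$, $\delta\sqrt n>d_{\max}$ and $U=\max_{\theta\in\mathcal G_L}\sigma_n(\theta)$. If $U<nL\delta$, then every estimator satisfies
$$\Pr(d_n>D'-2\delta\mid w,z^n)\ge\tfrac34\,e^{-U-Ld_{\max}\sqrt n}.$$

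*Proof.* Given $w$, the law of $(S^n,Z^n)$ is $\prod_iP_S(s_i)P_{Z|XS}(z_i|x_i,s_i)$, where $x_i=\phi_i(w,z^{i-1})$. Hence, given $(w,z^n)$, the states are independent with laws $P_{S|XZ}(\cdot|x_i,z_i)$.

a) Given $(x^n,z^n)$, choose the map $\mathcal A\to\hat{\mathcal S}$ whose letter-by-letter use minimizes the conditional probability of $d_n>D'$. Markov's inequality for the map attaining (3) gives the bound at $\theta=(\lambda,g_\lambda)$. It extends to $\mathcal G$ because $\sigma_n$ is linear.

b) The history fixes the estimates $\hat s_i$. Put
$$\psi(\lambda)=\sum_i\log\mathbb E[e^{\lambda d(S_i,\hat s_i)}\mid x_i,z_i],\qquad f(\lambda)=n\lambda(D'-\delta)-\psi(\lambda).$$
By (3), $f(\lambda)\le U-n\lambda\delta$ on $[0,L]$. Thus $f(L)<0=f(0)$, and a maximizer $\mu$ of $f$ on $[0,L]$ satisfies $f'(\mu)\le0$ and $\mu f'(\mu)=0$.

Tilt the conditional law of $S^n$ by the density $e^{\mu nd_n-\psi(\mu)}$. The states remain independent. Under the tilted law, $nd_n$ has mean $\psi'(\mu)\ge n(D'-\delta)$ and variance at most $nd_{\max}^2/4$. The event $|nd_n-\psi'(\mu)|\le d_{\max}\sqrt n$ therefore has tilted probability at least $3/4$, and it implies $d_n>D'-2\delta$. Its original probability is at least
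$$\tfrac34e^{\psi(\mu)-\mu\psi'(\mu)-Ld_{\max}\sqrt n}=\tfrac34e^{-f(\mu)-Ld_{\max}\sqrt n}.$$
Finally, $f(\mu)\le U$. ∎

The parameter attaining $U$ depends on the whole feedback sequence, which the encoder can influence. We handle this by updating the tilting parameter as the feedback arrives.

**Lemma 3.** Fix $D'\ge0$, $F>0$, $\delta>0$ and an integer $K\ge1$. There are $\kappa$ and $n_0$, independent of the code and the history, such that for $n\ge n_0$,
$$\Pr(d_n>D'-2\delta\mid w,z^k)\ge e^{-nF-\kappa\sqrt n}\tag{10}$$
in each of the following cases.

a) Either $k=n$ or $n-k\ge n/K$, and
$$\sigma_k(\theta)-(n-k)b_\theta^*\le nF\quad\text{for all }\theta\in\mathcal G.\tag{11}$$

b) The code is open-loop, $k=0$, and
$$n\lambda D'-\sum_{i=1}^nb_\theta(x_i(w))\le nF\quad\text{for all }\theta\in\mathcal G.\tag{12}$$

*Proof.* Let $L=(F+1)/\delta$, and let $U$ be as in Lemma 2. Let $\mathbb P$ be the law of $Z_{k+1}^n$ given the history. We shall construct a law $\mathbb Q$ with the same support such that $\ell=\log(d\mathbb Q/d\mathbb P)$ satisfies
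$$\mathbb Q\big(U+\ell\le nF+\kappa_1\sqrt n\big)\ge\tfrac34\tag{13}$$
for a constant $\kappa_1$.

This suffices. Indeed, $\mathbb Q(\ell<-\log4)\le1/4$. So the event $\mathcal B$ on which both $\ell\ge-\log4$ and the inequality in (13) hold has $\mathbb Q(\mathcal B)\ge1/2$. On $\mathcal B$ we have $U<n(F+1)=nL\delta$ for large $n$. By Lemma 2b), the left side of (10) is at least
$$\tfrac34e^{-Ld_{\max}\sqrt n}\,\mathbb E_{\mathbb Q}\big[e^{-U-\ell}\mathbf 1_{\mathcal B}\big]\ge\tfrac38e^{-nF-(\kappa_1+Ld_{\max})\sqrt n}.$$

*Case a).* If $k=n$, then $U\le nF$ and we take $\mathbb Q=\mathbb P$. Otherwise let $n'=n-k$. For $i>k$, define the vector $\xi_i$ through the linear functional
$$\langle\xi_i,\theta\rangle=\frac{\sigma_k(\theta)}{n'}-g(X_i,Z_i).$$
Then $\sum_{i>k}\langle\xi_i,\theta\rangle=\sigma_n(\theta)$ and $\|\xi_i\|_2\le K(D'+1)+1$.

Set $\theta_{k+1}=0$, and let $\theta_{i+1}$ be the Euclidean projection of $\theta_i+\xi_i/\sqrt{n'}$ onto $\mathcal G_L$. As in [10], every $\theta\in\mathcal G_L$ satisfies
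$$\|\theta_{i+1}-\theta\|_2^2\le\|\theta_i-\theta\|_2^2-\frac2{\sqrt{n'}}\langle\xi_i,\theta-\theta_i\rangle+\frac{\|\xi_i\|_2^2}{n'}.$$
Summing over $i$ and maximizing over $\theta$ gives, for every feedback sequence,
$$U\le\sum_{i>k}\langle\xi_i,\theta_i\rangle+\kappa_1\sqrt n,\tag{14}$$
where $2\kappa_1=\operatorname{diam}(\mathcal G_L)^2+(K(D'+1)+1)^2$.

Both $X_i$ and $\theta_i=(\lambda^{(i)},g^{(i)})$ are functions of $(w,Z^{i-1})$. We may therefore define
$$\mathbb Q(z_i\mid z^{i-1})=T(z_i|x_i)\exp\big(g^{(i)}(x_i,z_i)-b_{\theta_i}(x_i)\big).$$
For every feedback sequence,
$$\begin{aligned}
U+\ell&\overset{(a)}\le\sum_{i>k}\Big[\frac{\sigma_k(\theta_i)}{n'}-b_{\theta_i}(X_i)\Big]+\kappa_1\sqrt n\\
&\overset{(b)}\le\frac1{n'}\sum_{i>k}\big[\sigma_k(\theta_i)-n'b^*_{\theta_i}\big]+\kappa_1\sqrt n\\
&\overset{(c)}\le nF+\kappa_1\sqrt n.
\end{aligned}$$
Here $(a)$ uses (14) and the cancellation of the terms $g^{(i)}(X_i,Z_i)$, $(b)$ uses $b_\theta\ge b_\theta^*$, and $(c)$ is (11). This proves (13).

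*Case b).* Let $\theta^\circ=(\lambda^\circ,g^\circ)$ maximize the left side of (12) over $\mathcal G_L$. Under $\mathbb Q$, let the $Z_i$ be independent with laws $T(z|x_i)e^{g^\circ(x_i,z)-b_{\theta^\circ}(x_i)}$. Then $\sigma_n(\theta^\circ)+\ell\le nF$ by (12).

The derivative of the maximized function at $\theta^\circ$ toward $\theta\in\mathcal G_L$ is $\mathbb E_{\mathbb Q}[\sigma_n(\theta-\theta^\circ)]$, so this expectation is nonpositive. If $N(x,z)$ counts the occurrences of $(x,z)$, it follows that
$$U-\sigma_n(\theta^\circ)\le Ld_{\max}\sum_{x,z}\big|N(x,z)-\mathbb E_{\mathbb Q}N(x,z)\big|.$$
The right side has mean at most $Ld_{\max}|\mathcal A|\sqrt n$ under $\mathbb Q$. Markov's inequality gives (13). ∎

### A. Converse

Consider codes satisfying Definition 1. Fix $\delta>0$ and $K$. Split the block into $K$ segments at the times $k_j=\lfloor jn/K\rfloor$. Let $n_j$ be the length of segment $j$, let $\hat P_j$ be its random input type, and put $\hat m_j=\frac1K\sum_{l\le j}\hat P_l$.

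Let $N_j(x,v,z)$ count the triples in segment $j$. Let $\mathcal T$ be the event that
$$\big|N_j(x,v,z)-n_j\hat P_j(x)P_{VZ|X}(v,z|x)\big|\le n^{2/3}\quad\text{for all }j,x,v,z.$$
Each difference is a sum of at most $n$ martingale differences bounded by one. Thus $\Pr(\mathcal T)\to1$ by Chebyshev's inequality (compare [4, Lemma 1]).

*a) The input types are nearly feasible.* Set
$$D'=D+3\delta,\qquad F=E\,\frac{D+4\delta}{D+5\delta}<E.$$
Let $\mathcal B_j$ be the event that $(W,Z^{k_j})$ satisfies (11). Lemma 3a) gives
$$\Pr(d_n>D+\delta)\ge\Pr(\mathcal B_j)\,e^{-nF-\kappa\sqrt n}.$$
By (2), $\Pr(\mathcal B_j)\to0$ for $j=0,\dots,K$.

Suppose that $\mathcal T$ occurs and that $\Delta_E(\hat m_j)>D+5\delta$. Lemma 1a) gives $\Delta_F(\hat m_j)>D+4\delta$. Hence, for all $\theta\in\mathcal G$,
$$\lambda(D+4\delta)-\big[\langle\hat m_j,a_\theta\rangle+(1-\tfrac jK)b_\theta^*\big]\le F.$$
By (4) and the definition of $\mathcal T$, the quantity $\sum_{i\le k_j}g(X_i,Z_i)+(n-k_j)b_\theta^*$ differs from $n$ times the bracket by at most $\lambda\cdot O(n^{2/3})$, uniformly in $\theta$. For large $n$ this is at most $n\lambda\delta$, so $\mathcal B_j$ occurs. Consequently, with probability tending to one,
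$$\Delta_E(\hat m_j)\le D+5\delta\quad\text{for }j=0,\dots,K.\tag{15}$$
Taking $j=0$ and $\delta\downarrow0$ shows that $D\ge D_{\min}(E)$.

*b) The rate bound.* Fix types $(P_1,\dots,P_K)$ satisfying (15). Let $\mathcal F$ be the event that $\mathcal T$ occurs and $\hat P_j=P_j$ for all $j$. Put $\bar P_j(v)=\sum_xP_j(x)P_{V|X}(v|x)$, and let $\bar P(v^n)$ be the product law that uses $\bar P_j$ in segment $j$.

If $P_j(x)P_{V|X}(v|x)>0$, then $P_{V|X}(v|x)/\bar P_j(v)$ lies between a positive channel constant and $n$. On $\mathcal F$, therefore,
$$\log\frac{\prod_iP_{V|X}(V_i|X_i)}{\bar P(V^n)}=\sum_jn_jI(P_j)+O(n^{2/3}\log n)\le A_n,$$
where $A_n=n\Gamma_K(D+5\delta)+o(n)$ does not depend on the types. It follows that
$$\Pr(\hat W=W,\mathcal F)\le\frac{e^{A_n}}M\sum_w\ \sum_{v^n:\,\hat w(v^n)=w}\bar P(v^n)\sum_{z^n}\prod_iP_{Z|XV}\big(z_i\mid\phi_i(w,z^{i-1}),v_i\big)=\frac{e^{A_n}}M.$$
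The innermost sum equals one, as is seen by summing over $z_n,\dots,z_1$ in that order. Adding over the types gives
$$1-\epsilon-o(1)\le(n+1)^{K|\mathcal X|}e^{A_n-nR}.$$
Thus $R\le\Gamma_K(D+5\delta)\le\Gamma(D+5\delta+d_{\max}/K)$. Letting $\delta\downarrow0$ and $K\to\infty$, Lemma 1b) yields $R\le\Gamma(D)$.

*c) Open-loop codes.* Take $K=1$. If $\Delta_E^{\rm o}(\hat P_1)>D+5\delta$, then (12) holds by Lemma 1a). By Lemma 3b) and (2), this event has vanishing probability. Step b) now gives $R\le\max\{I(P):\Delta_E^{\rm o}(P)\le D+5\delta\}$. By compactness and continuity, this bound tends to the right side of (8) as $\delta\downarrow0$.

### B. Achievability

Let $D\ge D_{\min}(E)$, and let $(P_t)$ attain $\Gamma(D)$, with path $m$. For each $k\in[1:n]$, choose $\theta_k\in\mathcal G$ with first coordinate $\lambda_k>0$ such that
$$E+\langle m(\tfrac kn),a_{\theta_k}\rangle+(1-\tfrac kn)b^*_{\theta_k}\le\lambda_k(D+\tfrac1n).\tag{16}$$
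Let $x_k^*$ minimize $b_{\theta_k}$.

*a) Codebook generation.* Draw all codeword symbols independently, using the pmf $P^{(i)}=n\int_{(i-1)/n}^{i/n}P_t\,dt$ in position $i$.

*b) Encoding.* The encoder sends its codeword and records the counts $N^k(x,z)$ of the first $k$ input-feedback pairs. It raises an alarm at the first time $k$ with
$$\sum_{x,z}\big|N^k(x,z)-n\,m(\tfrac kn)(x)\,T(z|x)\big|>n^{2/3}.\tag{17}$$
After an alarm at time $k$, it abandons the message and sends $x_k^*$ for the rest of the block. Let $\nu$ be the alarm time, with $\nu=n$ if there is no alarm.

*c) Decoding.* Let $\imath_i$ be the information density between $X$ and $V$ under $P^{(i)}$. The decoder looks for a unique $w$ with $\sum_i\imath_i(x_i(w);v_i)>\log M+n^{2/3}$.

*d) Estimation.* The transmitter uses the estimator of Lemma 2a) at the level
$$D'=D+\frac{1+d_{\max}(n^{2/3}+2)}n.$$

*e) Analysis of the error probability.* First disable the alarm and average over the codebook. The triples $(X_i,V_i,Z_i)$ are then independent. The information densities have total mean $\sum_iI(P^{(i)})\ge n\Gamma(D)$. Their variances are uniformly bounded, because $p\log^2p\le1$ on $[0,1]$. For $R<\Gamma(D)$, the true codeword therefore passes the test with probability tending to one. The probability that some other codeword passes is at most $e^{-n^{2/3}}$.

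By Kolmogorov's maximal inequality, (17) holds for some $k$ with probability $O(n^{-1/3})$. Outside this event, enabling the alarm changes nothing. Hence some sequence of codebooks has vanishing error probability. For $R=0$ there is nothing to decode.

*f) Analysis of the outage probability.* Fix any codebook and any history $(w,z^k)$ with $\nu=k$. The sum in (17) changes by at most two per step, so at time $k$ it is at most $n^{2/3}+2$. Then
$$\begin{aligned}
\Pr(d_n>D'\mid w,z^k)&\overset{(a)}\le\mathbb E\big[e^{-\sigma_n(\theta_k)}\mid w,z^k\big]\\
&\overset{(b)}=\exp\big(-\sigma_k(\theta_k)+(n-k)b^*_{\theta_k}\big)\\
&\overset{(c)}\le\exp\big(-n\lambda_kD'+n\langle m(\tfrac kn),a_{\theta_k}\rangle+\lambda_kd_{\max}(n^{2/3}+2)+(n-k)b^*_{\theta_k}\big)\\
&\overset{(d)}\le e^{-nE}.
\end{aligned}$$
Here $(a)$ is Lemma 2a), $(b)$ holds because all remaining inputs equal $x_k^*$, $(c)$ uses (4) and the bound on the counts, and $(d)$ uses (16). Averaging over the stopped histories gives
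$$\Pr\big(d_n>D+O(n^{-1/3})\mid W=w\big)\le e^{-nE}$$
for every message and every $n$. This implies (2).

*g) Open-loop codes.* Let $P$ attain (8), and choose types $P_n$ with $\|P_n-P\|_1\le|\mathcal X|/n$. Constant-composition codes with these types achieve every rate below $I(P)$ [13, Ch. 10]. Lemma 2a) gives
$$\Pr(d_n>D'\mid w)\le e^{-n\lambda D'+n\langle P_n,b_\theta\rangle}\quad\text{for all }\theta\in\mathcal G.$$
For $D'=D+(1+d_{\max}|\mathcal X|)/n$, Lemma 1a) gives $D'>\Delta_E^{\rm o}(P_n)$. Some $\theta$ then makes the bound at most $e^{-nE}$. This completes the proof of Theorem 1. ∎

## IV. Evaluation of the Tradeoff

By (9), a finite-dimensional program with $K$ input pmfs evaluates (7) up to a shift of $d_{\max}/K$ in the distortion level. More can be said for small exponents and for a class of channels.

### A. Small Exponents

**Proposition 1.** If $D-d_{\max}\sqrt{E/2}\ge D_{\min}$, then
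$$C\big(D-d_{\max}\sqrt{E/2}\big)\le C_{\rm o}(D,E)\le C(D,E)\le C(D).$$
In particular, for $D>D_{\min}$ both tradeoffs tend to $C(D)$ as $E\downarrow0$.

*Proof.* By (4), a feasible path has $\langle m(1),c\rangle\le D$. Its value is at most $I(m(1))\le C(D)$. For the lower bound, insert the estimate attaining $r(x,z)$ in (3). Hoeffding's lemma gives $b_\theta(x)\le\lambda c(x)+\lambda^2d_{\max}^2/8$ at $\theta=(\lambda,g_\lambda)$. Optimizing over $\lambda$ yields
$$\Delta^{\rm o}_E(P)\le\langle P,c\rangle+d_{\max}\sqrt{E/2},\tag{18}$$
and the claim follows from (8). ∎

Call a letter $x$ *risk-revealing* if $r(x,z)$ is not constant in $z$. After such a letter, the feedback tells the transmitter something about the quality of its estimate.

**Proposition 2.** Let $D>D_{\min}$ and $C(D)<\max_PI(P)$. Suppose that every maximizer in (1) gives positive probability to some risk-revealing letter. Then $C(D,E)>C_{\rm o}(D,E)$ for all sufficiently small $E>0$.

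*Proof.* By (4) and Proposition 1, every limit point of maximizers of (8) as $E\downarrow0$ is a maximizer of (1). So there is $\pi>0$ such that, for all small $E$, a maximizer $P$ of (8) has $P(x)\ge\pi$ for some risk-revealing $x$.

Fix such an $E$. Let $\theta=(\lambda,g)$ run through a minimizing sequence in (6), and put $h=g/\lambda$. By (4) and (18), eventually $\lambda\ge E/(D+1)$ and
$$0\le h(x,z)-r(x,z)\le\frac{d_{\max}\sqrt E}{\pi\,T(z|x)}.$$
If $E$ is small enough, the oscillation of $h(x,\cdot)$ is therefore at least half that of $r(x,\cdot)$. With $Z\sim T(\cdot|x)$,
$$\frac{b_\theta(x)-a_\theta(x)}\lambda=\frac1\lambda\log\mathbb E\,e^{\lambda(h(x,Z)-\mathbb Eh(x,Z))}.$$
For fixed $h$, the right side is nondecreasing in $\lambda$. At $\lambda=E/(D+1)$, it has a positive minimum over the compact set of $[0,d_{\max}]$-valued functions with at least the stated oscillation. Hence there is $\eta>0$ such that eventually $\langle P,b_\theta-a_\theta\rangle\ge\eta\lambda$.

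Move $P$ slightly toward a maximizer of $I$. By concavity, this gives a pmf $P'$ with $I(P')>I(P)$ and $d_{\max}\|P'-P\|_1\le\eta$. Along the sequence, both $\langle P',a_\theta\rangle$ and $b^*_\theta$ are eventually at most $\langle P,b_\theta\rangle$. Thus $\Delta_E(\tau P')\le\Delta_E^{\rm o}(P)\le D$ for all $\tau$, and the constant schedule $P'$ is feasible in (7). ∎

If instead no $g_\lambda(x,z)$ depends on $z$, then $a_\theta=b_\theta$. The constraint at $\tau=1$ and concavity of $I$ then give $C(D,E)=C_{\rm o}(D,E)$.

### B. An Explicit Solution

Suppose that $r$ is not identically zero and that
$$g_\lambda(x,z)=\gamma(\lambda)\,r(x,z)\quad\text{for a convex function }\gamma.\tag{19}$$
This holds, for example, for a binary state under Hamming distortion when each pair $(x,z)$ either reveals the state or leaves its prior unchanged. Define
$$\Lambda(\lambda)=\min_x\log\sum_zT(z|x)e^{\gamma(\lambda)r(x,z)},\qquad\beta(t)=\sup_{\lambda>0}\frac{\lambda D-E-(1-t)\Lambda(\lambda)}{\gamma(\lambda)}.$$

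**Theorem 2.** Assume (19), $E>0$ and $D\ge D_{\min}(E)$. Then $\beta$ is convex and $\beta(0)\ge0$. Put $t^*=0$ if $\beta(0)=0$. Otherwise let $t^*$ minimize $\beta(t)/t$ on $(0,1]$. Then
$$C(D,E)=\int_0^1C(D_t)\,dt,\qquad D_t=\begin{cases}\beta(t^*)/t^*,&t<t^*,\\ \beta'(t),&t>t^*.\end{cases}\tag{20}$$
The best constant schedule has value $C\big(\inf_{0<t\le1}\beta(t)/t\big)$.

The optimal code thus moves along the curve of [1] during the block. Since $D_t$ is nondecreasing, it favors sensing first and communication later. The solution has the taut-string form familiar from transmission scheduling [14].

*Proof.* By convexity of $\gamma$, every $(\lambda,g)\in\mathcal G$ has $g\ge g_\lambda$. The infima in (5) and (6) may therefore be restricted to $\theta=(\lambda,g_\lambda)$. By (4), $1\le\gamma(\lambda)/\lambda\le d_{\max}/\max r$. Hence
$$\Delta_E(m)\le D\iff\langle m,c\rangle\le\beta(|m|).\tag{21}$$
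This gives $\beta(0)\ge0$ and the claim on constant schedules.

The function $\beta$ is finite and is a supremum of lines with slopes in $[D_{\min},d_{\max}]$. So it is convex and Lipschitz. It follows that $D_t$ is bounded, nondecreasing and at least $D_{\min}$. Moreover, $u(t)=\int_0^tD_s\,ds$ satisfies $u\le\beta$, with equality on $[t^*,1]$.

For the lower bound, let $P_j$ attain (1) at the level $K[u(\frac jK)-u(\frac{j-1}K)]$. By (21), these pmfs are feasible for $\Gamma_K(D)$. Concavity of $C$ gives $\Gamma_K(D)\ge\int C(D_t)dt$. Now let $K\to\infty$ and use Lemma 1b).

For the upper bound, take a feasible schedule and put $\tilde u(t)=\langle m(t),c\rangle\le\beta(t)$. Then $I(P_t)\le C(\tilde u'(t))$ almost everywhere. For real $y$, let $t_y$ be the measure of $\{t:D_t\le y\}$. Since $t_y\in\{0\}\cup[t^*,1]$, we have $\tilde u(t_y)\le u(t_y)$. Therefore
$$\int_0^1\min(\tilde u'(t),y)\,dt\le\tilde u(t_y)+(1-t_y)y\le u(t_y)+(1-t_y)y=\int_0^1\min(D_t,y)\,dt.$$
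On a compact interval, $C$ is a uniform limit of its piecewise linear interpolants. Each of these is a constant plus a nonnegative combination of functions $\min(\cdot,y)$. Hence $\int C(\tilde u'(t))dt\le\int C(D_t)dt$. ∎

## V. Examples

Let $H_2$ denote the binary entropy and $\mathrm{kl}(\cdot\|\cdot)$ the binary divergence.

### A. Binary Multiplicative Channel with Erased Feedback

Let $Y=SX$ with binary $X$ and $S$, where $P_S(1)=q\in(0,1/2]$, and use Hamming distortion. The feedback equals $Y$, except that it is erased independently with probability $\alpha\in[0,1)$.

Here $r(x,z)=0$ if $x=1$ and $z$ is not erased, and $r(x,z)=q$ otherwise. Condition (19) holds, with
$$\gamma(\lambda)=\tfrac1q\log(1-q+qe^\lambda),\qquad\Lambda(\lambda)=\log(1-\alpha q+\alpha qe^\lambda).$$
For $p=P(0)$ we have $I(P)=qH_2(p)$, so
$$C(D)=qH_2\Big(\min\Big\{\frac12,\ \frac{D-\alpha q}{q(1-\alpha)}\Big\}\Big).$$

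The case $\alpha=0$ is the binary example of [1]. There $g_\lambda$ does not depend on $z$ and $\beta$ is constant. For all $D\ge0$ and $E>0$, we obtain
$$C(D,E)=C_{\rm o}(D,E)=qH_2\Big(\min\Big\{\frac12,\ \sup_{\lambda>0}\frac{\lambda D-E}{\log(1-q+qe^\lambda)}\Big\}\Big).$$
For $\alpha>0$, adaptation allows communication with no loss in the sensing exponent.

**Proposition 3.** Let $0<\alpha<1$, $\alpha q<D<1$ and $E=\mathrm{kl}(D\|\alpha q)$. This is the largest exponent attainable at level $D$, even without a message. Put
$$e^{\lambda_0}=\frac{D(1-\alpha q)}{(1-D)\alpha q},\qquad\rho=\frac{\Lambda(\lambda_0)}{q\gamma(\lambda_0)},\qquad p_0=\frac{\rho-\alpha}{1-\alpha}.$$
Then
$$C_{\rm o}(D,E)=0<qH_2(\min\{p_0,\tfrac12\})\le C(D,E).$$
The middle expression is the value of the best constant schedule. If $p_0<1/2$, the last inequality is strict.

*Proof.* We have $\lambda D-E-\Lambda(\lambda)\le0$, with equality only at $\lambda_0$, where $\Lambda'(\lambda_0)=D$. Thus $D_{\min}(E)=D$ and $\beta(0)=0$. Since $\Lambda(\lambda)/\lambda\to1>D$ as $\lambda\to\infty$, every $E'>E$ has $D_{\min}(E')>D$.

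If $p>0$, the ratio in (6) is $[E+\Lambda+p(q\gamma-\Lambda)]/\lambda$. It exceeds $D$ for every $\lambda$, and its limits at $0$ and $\infty$ are $\infty$ and $1$. Hence only $p=0$ is feasible in (8), and $C_{\rm o}(D,E)=0$.

The function $(\lambda D-E-\Lambda)/\gamma$ has the unique maximizer $\lambda_0$, and its limits at $0$ and $\infty$ are $-\infty$ and $q(D-1)<0$. The maximizers defining $\beta(t)$ therefore tend to $\lambda_0$ as $t\downarrow0$. This gives
$$\inf_t\beta(t)/t=\beta'(0+)=q\rho.$$
Now $\Lambda=\log(1-\alpha+\alpha e^{q\gamma})$ is a strictly convex function of $\gamma$ that vanishes at zero with slope $\alpha q$. Hence $\rho>\alpha$, and Theorem 2 gives the positive value of the best constant schedule.

Strict convexity also gives $\Lambda'\gamma>\Lambda\gamma'$. So $(\lambda D-E)/\gamma$, which equals $q\rho$ at $\lambda_0$, has a positive derivative there. Thus $\beta(1)>q\rho$, and $D_t>q\rho$ on a set of positive measure. If $p_0<1/2$, then $C(D_t)>C(q\rho)$ on that set, and (20) gives the strict inequality. ∎

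For instance, take $q=0.4$ and $\alpha=1/4$.

- At $D=0.2$ we have $E\approx0.044$ and $p_0\approx0.054$. Open-loop codes have rate zero. The best constant schedule achieves about $0.121$ bit per channel use, and the optimal schedule achieves strictly more.
- At $D=0.9$ we have $\rho=\log9/\log33>5/8$, because $9^8>33^5$. Hence $p_0>1/2$. Open-loop codes again have rate zero, while adaptive codes achieve the unconstrained capacity of $0.4$ bit.

### B. An Estimator That Must Depend on the Whole Block

This example shows that the convex hull in the definition of $\mathcal G$ cannot be omitted. Take a single input letter and $P_S(1)=1/4$. Let $Z=S$, except for independent erasures of probability $0.1$. The estimate is $0$ or $1$ under Hamming distortion, or an abstention that always costs $1/2$. Let $D=1/4$.

By Cramér's theorem, abstaining on every erasure has exponent $\mathrm{kl}(\frac12\|0.1)\approx0.511$. Guessing $0$ on every erasure has exponent $\mathrm{kl}(\frac14\|0.025)\approx0.379$. No other fixed letter-by-letter rule does better.

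Now abstain on the erasures if at most half of the block is erased, and guess $0$ on them otherwise. By the method of types, the exponent is
$$\min_{1/2\le f\le1}\Big[\mathrm{kl}(f\|0.1)+f\,\mathrm{kl}\big(\tfrac1{4f}\big\|\tfrac14\big)\Big]\approx0.583.$$
The minimum is at $f=1/2$, because the bracket is convex and has derivative $\log6>0$ there. Theorem 1 therefore gives $D_{\min}(0.58)\le1/4$.

On the curve $\theta=(\lambda,g_\lambda)$, however, $\sup_\lambda[\lambda/4-b_\theta^*]$ equals the better of the two fixed-rule exponents, about $0.511$, and $b^*_\theta/\lambda\to1/2$ as $\lambda\to\infty$. Restricting (5) to this curve would thus give a value above $1/4$ at $E=0.58$.
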